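\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}{Example}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}{\operatorname{cond}}

\begin{document}

\begin{frontmatter}
\title{When can a linear system built from a continued fraction be both real and well conditioned?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The action $r(A)v$ of a rational matrix function can be obtained from one block tridiagonal system built from a continued fraction for $r$. This system can be real and linear in $A$ even if $r$ has complex poles. We ask when such a system can also be well conditioned. Our measure is the larger of its condition number and the sensitivity of the result, in the worst case over normal matrices with spectrum in a set $E$. We take $E$ symmetric about the real axis and bounded by finitely many smooth curves. If $E$ is connected, we show that all real holomorphic functions can be approximated with bounded conditioning if and only if every hole of $E$ meets the real axis. For a spectral projector, bounded conditioning is possible if and only if neither of the two parts of $E$ encloses a piece of the other by a boundary curve that avoids the real axis. Otherwise, accuracy $\eps$ forces the conditioning to grow at least like a power of $1/\eps$, for every rational approximation and every length of the fraction. With complex coefficients there is no obstruction. The lower bounds come from a maximum principle for continued fractions that holds across regions containing poles.
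\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $A$ be a large sparse matrix, and let $f$ be holomorphic near a compact set $E$ that contains the spectrum of $A$. A standard way to compute $f(A)v$ is to replace $f$ by a rational function $r$ that is close to it on $E$; see \cite{Higham}. Frommer, Kahl and Tsolakis \cite{FKT} showed that if $r$ is given by a continued fraction, then $r(A)v$ is the first block of the solution of a block tridiagonal system. They call its matrix the CF-matrix and pay particular attention to the case where the blocks are linear in $A$. They point out two advantages over partial fractions. The possibly ill-conditioned computation of poles and residues is avoided, and the arithmetic can stay real although the poles are complex \cite[Example~5.1]{FKT}. The conditioning of the CF-matrix itself is not examined there.

Related work is of two kinds. The first concerns the stability of a given representation of $r$. We refer to \cite{JT} for the evaluation of continued fractions, to \cite{BBL,DZ} for Thiele fractions and to \cite{BM} for Pad\'e approximants. The second concerns tridiagonal operators and pencils. Their resolvent sets are described through solutions of the three-term recurrence in \cite{AKV,BDZ}, and \cite{BDZ} derives convergence results for the associated rational interpolants. Real arithmetic for $f(A)v$ has also been obtained by interpolating at conjugate pairs of points \cite{ZX}. We know of no earlier lower bound on the conditioning that holds for all real continued fractions approximating a given function.

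In this paper we ask whether a CF-matrix that is real and linear in $A$ can always be chosen to be well conditioned. The rational approximation, the continued fraction, its length and its scaling may all be chosen freely. The answer is no, and the obstruction is topological. The off-diagonal entries of such a CF-matrix vanish only on the real axis. We show that this forces the inequality
\begin{equation}\label{eq:intro}
 |r(z_0)-h(z_0)|\le 6\cond_E(T)\,\Big(\max_\Gamma|r-h|\Big)^{\vartheta}
\end{equation}
whenever the maximum is at most $1$. Here $\Gamma$ is a Jordan curve in the interior of $E$ that avoids the real axis, $z_0\in E$ is enclosed by $\Gamma$, and $h$ is holomorphic on and inside $\Gamma$. The number $\cond_E(T)$ measures the conditioning of the CF-matrix $T$, and $\vartheta>0$ depends only on $E$ and $\Gamma$. The function $r$ may have any number of poles inside $\Gamma$, and the length of the fraction does not enter.

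We complement \eqref{eq:intro} by a construction. For symmetric sets with smooth boundary, the two together give necessary and sufficient conditions for bounded conditioning in two settings: for the class of all real holomorphic functions on a connected set, and for individual functions such as spectral projectors and sign functions on a set with several components.

The rest of the paper proceeds as follows. Section~\ref{sec:cf} defines the measure of conditioning. Section~\ref{sec:max} proves the maximum principle, and Section~\ref{sec:good} constructs well-conditioned CF-matrices. Section~\ref{sec:real} contains the two characterizations, and Section~\ref{sec:ex} gives explicit examples.

\section{CF-matrices and their conditioning}\label{sec:cf}
We number rows and columns from $0$, write $e_0$ for the first unit vector, and use Euclidean and spectral norms. The maximum of a norm over a compact set $E$ is denoted by $\|\cdot\|_E$, and $\C^+$ is the open upper half-plane. A function is \emph{real} if $f(\bar z)=\overline{f(z)}$.

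A \emph{CF-matrix} of order $n+1$ is a tridiagonal matrix
\[
 T(z)=\begin{bmatrix}\beta_0&\gamma_1\\ \alpha_1&\beta_1&\ddots\\ &\ddots&\ddots&\gamma_n\\ &&\alpha_n&\beta_n\end{bmatrix}
\]
whose entries are polynomials in $z$, with $c_k=-\alpha_k\gamma_k\not\equiv0$ for all $k$. We call it \emph{linear} if all entries have degree at most $1$, and \emph{real} if their coefficients are real. It represents the rational function
\[
 r(z)=e_0^\T T(z)^{-1}e_0=\cfrac{1}{\beta_0+\cfrac{c_1}{\beta_1+\dots+\cfrac{c_n}{\beta_n}}},
\]
and $r(A)v$ is the first block of the solution of $T(A)x=e_0\otimes v$; see \cite[Section~3]{FKT}. We put
\[
 \Pi=c_1c_2\cdots c_n .
\]
If $T$ is real and linear, then $\Pi$ has only real zeros.

\begin{definition}
Let $T(z)$ be nonsingular on the compact set $E$. We define
\[
 \kappa_E(T)=\|T\|_E\,\|T^{-1}\|_E,\qquad
 S_E(T)=\|T\|_E\,\|T^{-1}e_0\|_E\,\|e_0^\T T^{-1}\|_E,
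\]
and $\cond_E(T)=\max\{\kappa_E(T),S_E(T)\}$.
\end{definition}

If $A$ is normal, then $T(A)$ is unitarily similar to the direct sum of the matrices $T(\lambda)$ over the eigenvalues $\lambda$ of $A$. Hence $\kappa_E(T)$ is the largest condition number of $T(A)$ over normal matrices with spectrum in $E$. To first order, a perturbation $\Delta$ of $T(A)$ changes $r(A)v$ by
\[
 -(e_0^\T\otimes I)\,T(A)^{-1}\Delta\, T(A)^{-1}(e_0\otimes v).
\]
So $S_E(T)$ is the largest factor by which a relative perturbation of $T(A)$ is passed on to the result, for the same matrices and $\|v\|=1$. If $E$ is symmetric about $\R$, both worst cases occur for real $A$.

\begin{remark}
The assumption $c_k\not\equiv0$ loses nothing. If $c_k\equiv0$, then $T$ is block triangular, and its leading block represents the same function with no larger value of $\cond_E$.

Mere existence of a real linear CF-matrix is not an issue either. Let $r=f_0/f_{-1}\not\equiv0$ with coprime real polynomials. Thiele's algorithm chooses a real $t_k$ with $f_k(t_k)\ne0$ and writes $f_{k-1}=\beta_kf_k+(z-t_k)f_{k+1}$ with a constant $\beta_k$. It terminates, and it yields a real linear CF-matrix for $r$ whose determinant is a constant multiple of $f_{-1}$.
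\end{remark}

For $\mathbb F=\R$ or $\mathbb F=\C$, the quantity we study is
\[
 \mathcal C_{\mathbb F}(f,\eps)=\inf\big\{\cond_E(T):\ \|r-f\|_E\le\eps\big\},
\]
where $T$ runs over the linear CF-matrices of all orders that have coefficients in $\mathbb F$ and are nonsingular on $E$.

\begin{definition}
A compact set is \emph{admissible} if it is symmetric about $\R$, is the closure of its interior, and is bounded by finitely many disjoint smooth Jordan curves. A boundary curve is \emph{real} if it meets $\R$ and \emph{nonreal} otherwise. A \emph{hole} is a bounded component of the complement.
\end{definition}

A real boundary curve meets its mirror image and therefore coincides with it. The components of the interior and of the complement that are adjacent to it are then symmetric too. Being connected, they meet $\R$.

\section{A maximum principle for CF-matrices}\label{sec:max}
The function $r$ may have poles inside a curve $\Gamma$, so the ordinary maximum principle does not apply to it. We will apply it instead to the residual of an approximate solution of the tridiagonal system.

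\subsection{Approximate solutions}
Fix a point $z$ with $\Pi(z)\ne0$ and a number $h$. Choose $s_k$ with $s_k^2=\alpha_k\gamma_k$. Let $J$ be the complex symmetric tridiagonal matrix with diagonal $\beta_0,\dots,\beta_n$ and off-diagonal $s_1,\dots,s_n$. It arises from $T(z)$ by a diagonal similarity. Since $s_k\ne0$, there are unique vectors $\phi,\psi\in\C^{n+1}$ with $\phi_0=1$ and $\psi_0=h$ that satisfy rows $0,\dots,n-1$ of
\[
 J\phi=0,\qquad J\psi=e_0 .
\]
For $0\le k\le n$ we truncate $\psi$ and form the residual
\[
 \rho^{[k]}=J\,(\psi_0,\dots,\psi_k,0,\dots,0)^\T-e_0 .
\]
Part (ii) of the following lemma is the classical product form of the inverse of a tridiagonal matrix; compare \cite{AKV,BDZ}.

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item[(i)] The vector $\rho^{[k]}$ has at most two nonzero entries. Each $\Pi\phi_j^2$ is a polynomial in $z$. Each $\Pi\,(\rho_j^{[k]})^2$ is a polynomial in $z$ and $h$, of degree at most $2$ in $h$. These polynomials do not depend on the choice of the square roots.
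\item[(ii)] If $T(z)$ is nonsingular and $\xi=J^{-1}e_0$, then
\[
 (\phi_j\xi_l)^2=(T^{-1})_{jl}\,(T^{-1})_{lj}\qquad\text{for } j\le l .
\]
\item[(iii)] In the same situation, $h-r=\xi^\T\rho^{[k]}$ and
\[
 \rho^{[k]}=J\,\big((h-r)\phi_0,\dots,(h-r)\phi_k,-\xi_{k+1},\dots,-\xi_n\big)^\T .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The numbers $y_j=s_1\cdots s_j\psi_j$ satisfy
\[
 y_0=h,\qquad y_1=1-\beta_0h,\qquad y_{j+1}=-\beta_jy_j+c_jy_{j-1},
\]
and we use these formulas to define $y_{n+1}$ as well. Each $y_j$ is a polynomial in $z$ and $h$ of degree at most $1$ in $h$. The only entries of $\rho^{[k]}$ that can be nonzero are
\[
 \rho^{[k]}_k=-\frac{y_{k+1}}{s_1\cdots s_k}
 \qquad\text{and, if $k<n$,}\qquad
 \rho^{[k]}_{k+1}=\frac{s_{k+1}y_k}{s_1\cdots s_k}.
\]
The numbers $s_1\cdots s_j\phi_j$ obey the same recurrence with initial values $1$ and $-\beta_0$. Since $s_j^2=-c_j$, this proves (i).

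The matrix $G=J^{-1}$ is symmetric and diagonally similar to $T^{-1}$, so $G_{jl}^2=(T^{-1})_{jl}(T^{-1})_{lj}$. Column $l$ of $G$ satisfies rows $0,\dots,l-1$ of the homogeneous system. Hence $G_{jl}=\phi_jG_{0l}=\phi_j\xi_l$ for $j\le l$, which is (ii).

Finally, $\xi^\T J=e_0^\T$ and $\xi_0=r$ give $\xi^\T\rho^{[k]}=\psi_0-r$. By uniqueness, $\psi=\xi+(h-r)\phi$. Inserting this and $e_0=J\xi$ into the definition of $\rho^{[k]}$ completes (iii).
\end{proof}

By (iii), the residual is small if $|h-r|$ is small, $\phi$ is not too large up to index $k$, and $\xi$ is small beyond $k$. We need one index $k$ that works on a whole curve. Harnack's inequality will provide it.

\subsection{The estimate}
Let $U$ be a bounded domain and $\Gamma\subset U$ a Jordan curve. By Harnack's inequality there is a constant $H\ge1$ such that $\max_\Gamma w\le H\min_\Gamma w$ for all nonnegative harmonic functions $w$ in $U$. We put
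\[
 \vartheta=\frac1{H+1},\qquad D=U\cup\{z:\ z\text{ is enclosed by }\Gamma\}.
\]

\begin{lemma}\label{lem:harnack}
Let $\Phi\ge1$ and $\Xi\ge0$ be continuous in $U$, with $\Xi\not\equiv0$. If $\log\Phi$ and $\log\Xi$ are subharmonic and $\Phi\,\Xi\le1$ in $U$, then $\|\Xi\|_\Gamma\le\|\Phi\|_\Gamma^{-1/H}$.
\end{lemma}
\begin{proof}
If a subharmonic function lies below a superharmonic one, there is a harmonic function between them; see \cite[Section~3.6]{AG}. So there is a harmonic $w$ with $0\le\log\Phi\le w\le-\log\Xi$ in $U$, and
\[
 \log\|\Phi\|_\Gamma\le\max_\Gamma w\le H\min_\Gamma w\le-H\log\|\Xi\|_\Gamma .\qedhere
\]
\end{proof}

In the next theorem, $T$ need be neither real nor linear. The factor $b$ accounts for the zeros of $\Pi$ and the poles of $h$ in $D$.

\begin{theorem}\label{thm:max}
Let $E\supset U$ be compact, and let $T$ be a CF-matrix for $r$ that is nonsingular on $E$. Let $h$ be meromorphic and $b$ holomorphic in $D$, with $|b|\le1$, such that $b/\Pi$ and $bh^2/\Pi$ are holomorphic in $D$. If $|r-h|\le\eps$ on $\Gamma$, where $0<\eps\le1$, then
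\[
 |b(z_0)|^{1/2}\,|r(z_0)-h(z_0)|\le6\cond_E(T)\,\eps^{\vartheta}
\]
for every $z_0\in E$ that is enclosed by $\Gamma$ and satisfies $b(z_0)\ne0$.
\end{theorem}
\begin{proof}
We may assume $b\not\equiv0$. Where $b\ne0$, we have $\Pi\ne0$ and $h$ is finite, so Lemma~\ref{lem:alg} applies with the value $h(z)$. The meromorphic function $bh/\Pi$ is holomorphic because its square is. By part (i), all the functions $b\phi_j^2$ and $b\,(\rho^{[k]}_j)^2$ are therefore holomorphic in $D$. By part (ii) with $j=0$, the functions $\xi_l^2$ are holomorphic near $E$. Inequalities between these functions extend to the zeros of $b$ by continuity.

Put $M=\|T\|_E$, $K=\|T^{-1}\|_E$ and $\sigma^2=\|T^{-1}e_0\|_E\|e_0^\T T^{-1}\|_E$, so that $0<\sigma\le K$. On $E$, the entries of $J$ have modulus at most $M$, and part (ii) gives
\begin{equation}\label{eq:green}
 |\xi_l|\le\sigma,\qquad |\phi_j\xi_l|\le K\quad\text{for } j\le l .
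\end{equation}
For $0\le k\le n$ define, in $U$,
\[
 \Phi_k=\max\Big\{1,\ \frac{\sigma}{K}\,|b|^{1/2}\max_{j\le k}|\phi_j|\Big\},\qquad
 \Xi_k=\frac1\sigma\max_{l\ge k}|\xi_l| ,
\]
and let $\Xi_{n+1}=0$. For $k\le n$, the functions $\log\Phi_k$ and $\log\Xi_k$ are subharmonic, and $\Xi_k\not\equiv0$ because $\xi_n^2=\pm\Pi/(\det T)^2$. By \eqref{eq:green}, $\Phi_k\Xi_k\le1$. Thus Lemma~\ref{lem:harnack} applies to each of these pairs.

Since $\Phi_0=1$, there is a largest $k\le n$ with $\|\Phi_k\|_\Gamma\le\eps^{\vartheta-1}$. If $k<n$, then $\|\Phi_{k+1}\|_\Gamma>\eps^{\vartheta-1}$, and Lemma~\ref{lem:harnack} gives
\[
 \|\Xi_{k+1}\|_\Gamma\le\eps^{(1-\vartheta)/H}=\eps^\vartheta .
\]
For $k=n$ this bound is trivial. Each row of $J$ has at most three nonzero entries. So part (iii) of Lemma~\ref{lem:alg} shows that on $\Gamma$, for every $j$,
\[
 |b|^{1/2}|\rho_j^{[k]}|
 \le3M\max\Big\{\eps\,\frac K\sigma\,\Phi_k,\ \sigma\,\Xi_{k+1}\Big\}
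 \le3M\max\Big\{\frac K\sigma,\sigma\Big\}\,\eps^\vartheta .
\]
By the maximum principle for $b\,(\rho_j^{[k]})^2$, the last bound also holds at $z_0$. There we use $h-r=\xi^\T\rho^{[k]}$, a sum with at most two nonzero terms, together with $|\xi_j(z_0)|\le\sigma$. This yields
\[
 |b(z_0)|^{1/2}|h(z_0)-r(z_0)|\le6\max\{MK,M\sigma^2\}\,\eps^\vartheta=6\cond_E(T)\,\eps^\vartheta .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:real}
Let $E$ be compact and $U\subset E\cap\C^+$. Let $T$ be a real linear CF-matrix for $r$ that is nonsingular on $E$, and let $h$ be holomorphic in $D$. If $|r-h|\le\eps\le1$ on $\Gamma$, then
\[
 |r(z_0)-h(z_0)|\le6\cond_E(T)\,\eps^\vartheta
\]
for every $z_0\in E$ enclosed by $\Gamma$.
\end{corollary}
\begin{proof}
Since $D\subset\C^+$ contains no zero of $\Pi$, we can take $b=1$.
\end{proof}

\begin{remark}
The proof uses $h$ only on and inside $\Gamma$, so it suffices that $h$ be holomorphic there. This is the form stated in \eqref{eq:intro}. The corollary does not extend to real quadratic entries by this argument, since these can vanish in $\C^+$.
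\end{remark}

\section{Well-conditioned CF-matrices}\label{sec:good}
We now turn to upper bounds. They rest on series of Newton type that converge inside a lemniscate, a classical tool; see \cite{Walsh}. Linear pencils built from such series are used, e.g., in \cite{NLEIGS}. In addition we need a tridiagonal form, and a lemniscate whose zeros and poles are all real.

\subsection{Construction}
Let $P_j,Q_j$ be nonzero polynomials of degree at most $1$, and put $p_j=P_j/Q_j$. Let $\omega_j$ be numbers and $0<\lambda\le1$. We order $2k$ unknowns as $x_0,w_1,x_1,\dots,x_{k-1},w_k$ and write down, for $j=1,\dots,k$ in turn, the two equations
\begin{equation}\label{eq:ladder}
 w_j-\lambda w_{j-1}=\delta_{j1},\qquad
 Q_jx_{j-1}-\omega_j\lambda^{1-j}w_j-P_jx_j=0 .
\end{equation}
Here $w_0=x_k=0$, and $\delta_{j1}$ is the Kronecker symbol. The system is tridiagonal with right-hand side $e_0$, and none of its off-diagonal entries vanishes identically. Its matrix $T_k$ is thus a linear CF-matrix of order $2k$.

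\begin{lemma}\label{lem:ladder}
The matrix $T_k$ is nonsingular wherever no $Q_j$ vanishes, and it represents
\[
 r_k=\sum_{j=1}^k\omega_j\,\frac{p_1\cdots p_{j-1}}{Q_j}.
\]
Up to permutations of rows and columns,
\[
 T_k^{-1}=\begin{bmatrix}L&0\\ R\,\Omega L&R\end{bmatrix},
\]
where $\Omega=\operatorname{diag}(\omega_j\lambda^{1-j})$, the matrix $L$ is lower triangular with entries $L_{ij}=\lambda^{i-j}$, and $R$ is upper triangular with entries $R_{ij}=p_i\cdots p_{j-1}/Q_j$. Here $1\le i,j\le k$.
\end{lemma}
\begin{proof}
Put the equations and unknowns for $w$ first. The matrix becomes block lower triangular. Its diagonal blocks are the bidiagonal matrices $L^{-1}$ and $R^{-1}$, and its off-diagonal block is $-\Omega$. This gives the inverse. The solution has $w_j=\lambda^{j-1}$, and so $x_0=\sum_jR_{1j}\omega_j$.
\end{proof}

\subsection{Lemniscates with real zeros and poles}
\begin{lemma}\label{lem:lemniscate}
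Let $F$ be admissible with interior $G$, and let $E\subset G$ be compact. There are a compact set $F'\subset G$ with smooth boundary, containing $E$ in its interior, and a rational function $p$ without poles in $F'$, such that
\[
 |p|<1\ \text{ on }E,\qquad |p|>1\ \text{ on }\partial F' .
\]
If all boundary curves of $F$ are real, then $F'$ can be chosen symmetric and $p$ real with only real zeros and poles.
\end{lemma}
\begin{proof}
Choose a point $a_j$ in each component of $G$. In the real case every component is symmetric, and we choose $a_j\in\R$. On each component let $g$ be its Green function with pole $a_j$, and put $g=0$ outside $G$. Take a regular value $\eta>0$ of $g$ with $g\ge5\eta$ on $E$, and set $F'=\{g\ge\eta\}$. The function
\[
 u(z)=-g(z)-\sum_j\log|z-a_j|
\]
is harmonic in $G$. We claim that on $F'$ it is a uniform limit of real linear combinations of the functions $\log|z-t|$ with $t\notin F'$, and that in the real case real $t$ suffice.

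We use the duality argument familiar from Runge's theorem. Let $\mu$ be a signed measure on $F'$ that annihilates these functions. We have to show $\int u\,d\mu=0$. Consider the potential $\Lambda(t)=\int\log|z-t|\,d\mu(z)$, which is harmonic outside $F'$. In the complex case it vanishes there by assumption.

In the real case we may replace $\mu$ by its symmetrization. Then $\Lambda$ is even in $\operatorname{Im}t$. Since it vanishes on $\R\setminus F'$, the reflection principle shows that it is also odd near these points. Hence $\Lambda=0$ in every component $V$ of $\C\setminus F'$ that meets $\R$. But every $V$ does. Indeed, if $V\subset G$, then $g$ would be harmonic in $V$ with boundary value $\eta$, contradicting $g<\eta$ in $V$. So $V$ contains a component of $\C\setminus G$, and with it a real boundary curve of $F$.

In both cases, then, $\Lambda=0$ outside $F'$. Let $\chi$ be smooth, compactly supported in $G$ and equal to $1$ near $F'$. On $F'$, the function $u$ is the logarithmic potential of $\Delta(\chi u)/2\pi$, whose support is disjoint from $F'$. Fubini's theorem gives $\int u\,d\mu=0$, and the claim follows.

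Now choose finitely many such points $t_i$ and rational numbers $q_i$ with $|u-\sum_iq_i\log|z-t_i||\le\eta$ on $F'$. Let $m$ be a common denominator of the $q_i$, and put
\[
 p(z)=e^{3m\eta}\prod_j(z-a_j)^m\prod_i(z-t_i)^{mq_i}.
\]
On $F'$, the function $m^{-1}\log|p|$ lies between $2\eta-g$ and $4\eta-g$. It is therefore at most $-\eta$ on $E$ and at least $\eta$ on $\partial F'$.
\end{proof}

\begin{theorem}\label{thm:good}
Let $F$ be admissible, let $f$ be holomorphic in its interior, and let $E$ be a compact subset of that interior. There are $\lambda<1$ and linear CF-matrices $T_k$ of order $2k$, representing functions $r_k$, with
\[
 \|f-r_k\|_E=O(\lambda^k),\qquad \sup_k\cond_E(T_k)<\infty .
\]
If $f$ is real and all boundary curves of $F$ are real, the $T_k$ can be chosen real.
\end{theorem}
\begin{proof}
Take $F'$ and $p$ from Lemma~\ref{lem:lemniscate}. Write $p=p_1\cdots p_d$ with $p_j=P_j/Q_j$, where $P_j$ and $Q_j$ have degree at most $1$, $Q_j$ has no zero in $F'$, and $P_j$ has none on $\partial F'$. In the real case, all $P_j,Q_j$ can be taken real. Continue these sequences periodically. For some $\lambda\in(0,1)$,
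\begin{equation}\label{eq:decay}
 \|p_i\cdots p_j\|_E=O(\lambda^{j-i}),\qquad
 \|(p_1\cdots p_j)^{-1}\|_{\partial F'}=O(\lambda^j).
\end{equation}
For $z$ in the interior of $F'$ define
\[
 f_j(z)=\frac1{2\pi i}\int_{\partial F'}\frac{f(\zeta)}{p_1(\zeta)\cdots p_j(\zeta)}\,\frac{d\zeta}{\zeta-z}.
\]
Then $f_0=f$ and $\|f_j\|_E=O(\lambda^j)$. Moreover,
\[
 Q_j(z)f_{j-1}(z)-P_j(z)f_j(z)
 =\frac1{2\pi i}\int_{\partial F'}\frac{f(\zeta)}{(p_1\cdots p_{j-1}P_j)(\zeta)}\,
 \frac{Q_j(z)P_j(\zeta)-P_j(z)Q_j(\zeta)}{\zeta-z}\,d\zeta .
\]
The last quotient is constant, because $P_j$ and $Q_j$ have degree at most $1$. So the left-hand side is a constant $\omega_j=O(\lambda^j)$. In the real case the $f_j$ are real functions, and hence $\omega_j\in\R$.

Let $T_k$ be the matrix of \eqref{eq:ladder} for these data. Iterating $f_{j-1}=\omega_j/Q_j+p_jf_j$ gives $f-r_k=p_1\cdots p_kf_k$, which proves the error bound. The entries of $T_k$ and of $\Omega$ are bounded on $E$, uniformly in $k$. By \eqref{eq:decay}, the entries of $L$ and $R$ in Lemma~\ref{lem:ladder} decay geometrically away from the diagonal. Hence $\|T_k\|_E$ and $\|T_k^{-1}\|_E$ are bounded, and so is $\cond_E(T_k)$.
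\end{proof}

A slight thickening of an admissible set is admissible, and real boundary curves stay real. We therefore obtain the following.

\begin{corollary}\label{cor:good}
Let $f$ be holomorphic near the admissible set $E$. Then $\mathcal C_\C(f,\eps)$ is bounded as $\eps\to0$. If $f$ and all boundary curves of $E$ are real, then $\mathcal C_\R(f,\eps)$ is bounded too. In both cases CF-matrices of order $O(\log(1/\eps))$ suffice.
\end{corollary}

\section{Real versus complex coefficients}\label{sec:real}
\subsection{Connected sets}
By Runge's theorem, rational functions with real poles can approximate every function holomorphic near $E$ exactly when every hole of $E$ meets $\R$. A real CF-matrix can represent functions with poles in any hole. The next theorem shows that the same condition nevertheless reappears once the conditioning has to stay bounded.

\begin{theorem}\label{thm:runge}
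For a connected admissible set $E$ the following are equivalent.
\begin{enumerate}
\item[(i)] Every hole of $E$ meets the real axis.
\item[(ii)] For every real function $f$ holomorphic near $E$, the quantity $\mathcal C_\R(f,\eps)$ is bounded as $\eps\to0$.
\end{enumerate}
If (i) fails, there are such a function $f$, a constant $c>0$ and a sequence $\eps_j\to0$ with $\mathcal C_\R(f,\eps_j)\ge\eps_j^{-c}$.
\end{theorem}
\begin{proof}
The outer boundary curve of $E$ is symmetric and hence real. Under (i) all other boundary curves are real as well, and Corollary~\ref{cor:good} gives (ii).

If (i) fails, there is a hole $V$ whose closure lies in $\C^+$. Let $U\subset E\cap\C^+$ be a thin open annular region along $\partial V$, and let $\Gamma\subset U$ be a Jordan curve that encloses the closure of $V$. Choose $\tau\in V$ and let
\[
 q(z)=\frac{a}{(z-\tau)(z-\bar\tau)},
\]
with $a>0$ such that $\|q\|_E=1$. Apply the maximum principle outside $V$ and its mirror image. It shows that $|q(z_0)|=1$ at some $z_0\in\partial V$, and that $\nu=\|q\|_\Gamma<1$. With $t=\nu^{\vartheta/2}$ and $m_j=j!$, put
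\[
 f=\sum_{i\ge1}(tq)^{m_i},\qquad h_j=\sum_{1\le i<j}(tq)^{m_i},\qquad \eps_j=\nu^{m_j}.
\]
Since $t<1$, the function $f$ is real and holomorphic near $E$. Also,
\[
 \|f-h_j\|_\Gamma\le\frac{(t\nu)^{m_j}}{1-t\nu},\qquad
 |f(z_0)-h_j(z_0)|\ge t^{m_j}-\frac{t^{m_{j+1}}}{1-t}.
\]
Let $T$ be any real linear CF-matrix, nonsingular on $E$, with $\|r-f\|_E\le\eps_j$. As $t^{m_j}=\eps_j^{\vartheta/2}$, we have for all large $j$
\[
 \|r-h_j\|_\Gamma\le2\eps_j\le1,\qquad |r(z_0)-h_j(z_0)|\ge\tfrac12\eps_j^{\vartheta/2}.
\]
In $D$, the polynomial $\Pi$ has no zero, and the only pole of $h_j$ is $\tau$, of order $m_{j-1}$. So Theorem~\ref{thm:max} applies with
\[
 b(z)=\Big(\frac{z-\tau}{\operatorname{diam}E}\Big)^{2m_{j-1}} .
\]
Since $m_{j-1}/m_j\to0$, we have $|b(z_0)|^{1/2}=\eps_j^{o(1)}$. It follows that
\[
 \cond_E(T)\ge\eps_j^{-\vartheta/2+o(1)},
\]
uniformly in $T$. This proves the last assertion and shows that (ii) fails.
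\end{proof}

\subsection{Spectral projectors}
We call $f$ \emph{piecewise entire} on the admissible set $E$ if on each component $X$ it agrees with a real entire function $h_X$, and mirror images carry the same function. The values $0$ and $1$ give spectral projectors, and the values $\pm1$ give sign functions. We say that a component $X$ \emph{traps} another component $Y$ if a nonreal boundary curve of $X$ encloses $Y$. This happens, for example, when $Y$ contains a cluster of interior complex eigenvalues that is surrounded, within the upper half-plane, by the rest of the spectrum.

\begin{theorem}\label{thm:proj}
Let $f$ be piecewise entire on the admissible set $E$.
\begin{enumerate}
\item[(i)] If $h_X=h_Y$ whenever $X$ traps $Y$, then $\mathcal C_\R(f,\eps)$ is bounded as $\eps\to0$, and CF-matrices of order $O(\log(1/\eps))$ suffice.
\item[(ii)] Otherwise there are $c,\vartheta>0$ with $\mathcal C_\R(f,\eps)\ge c\,\eps^{-\vartheta}$ for all small $\eps$.
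\end{enumerate}
In both cases $\mathcal C_\C(f,\eps)$ is bounded.
\end{theorem}
\begin{proof}
The last statement is part of Corollary~\ref{cor:good}.

For (i) we enlarge $E$ until all its boundary curves are real. First add the regions enclosed by the nonreal boundary curves. By assumption, $f$ extends to a piecewise entire function on the new set. Every remaining nonreal curve now bounds a component that is a closed Jordan region.

Let $X\subset\C^+$ be such a component, and let $V$ be the adjacent component of the complement. Either $V$ is unbounded, or its outer boundary curve has not been filled and is therefore real. In both cases $V$ meets $\R$. Join $X$ to the real axis by a thin strip in $V\cap\C^+$. After rounding corners, $X$, the strip and their mirror images form one Jordan region with a real boundary curve. We extend $f$ to it by $h_X$. The other nonreal curves still bound Jordan regions, so we can repeat this step until none is left. Corollary~\ref{cor:good} for the resulting set proves (i).

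For (ii), let $X$ trap $Y$ with $h_X\ne h_Y$. By symmetry we may assume that the trapping curve lies in $\C^+$. Let $U\subset X\cap\C^+$ be a thin open annular region along this curve, and let $\Gamma\subset U$ be a Jordan curve that encloses $Y$. Since $Y$ has interior points, there is $z_0\in Y$ with $a=|h_Y(z_0)-h_X(z_0)|>0$. If $\|r-f\|_E\le\eps\le\min\{1,a/2\}$, then Corollary~\ref{cor:real} with $h=h_X$ gives $a/2\le6\cond_E(T)\,\eps^\vartheta$.
\end{proof}

\begin{remark}\label{rem:few}
In case (ii), a bounded number of complex or quadratic entries does not help. Let $T$ be any CF-matrix, nonsingular on $E$, with $\|r-f\|_E\le\eps$. Let $\zeta_1,\dots,\zeta_\ell$ be the zeros of $\Pi$ in $D$, with multiplicity, and take $b=\prod_j(z-\zeta_j)/d$ with $d=\operatorname{diam}E$. Fix a closed disc of radius $\varrho$ in $Y$ on which $|h_X-h_Y|\ge a>0$. It contains a point $z_0$ with $|b(z_0)|\ge(\varrho/d)^\ell$. For $\eps\le\min\{1,a/2\}$, Theorem~\ref{thm:max} gives
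\[
 \cond_E(T)\ge\frac a{12}\Big(\frac\varrho d\Big)^{\ell/2}\eps^{-\vartheta}.
\]
Bounded conditioning thus requires $\ell$ to grow at least in proportion to $\log(1/\eps)$, and Corollary~\ref{cor:good} shows that this order is attained. Regular and contracted C-fractions at a point outside $D$ have $\ell=0$, and so do the fractions obtained by polynomial long division. These are the three families of \cite[Section~4.1]{FKT}. For them the lower bound holds even with complex coefficients.
\end{remark}

\section{Examples}\label{sec:ex}
We finish with two rational functions for which the bounds are explicit.

\begin{example}[Two holes]\label{ex:holes}
Let
\[
 E=\big\{z:\ \tfrac1{81}\le|z^2+1|\le2\big\},\qquad r(z)=\big(81(z^2+1)\big)^{-m},
\]
so that $\|r\|_E=1$. We show that every real linear CF-matrix for $r$ that is nonsingular on $E$, of any order, satisfies
\[
 \cond_E(T)\ge\tfrac16\,3^{m/2}.
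\]
The map $\zeta=9(z^2+1)$ takes $U=\{z\in\C^+:\frac1{81}<|z^2+1|<1\}$ conformally onto the annulus $\frac19<|\zeta|<9$. Let $\Gamma$ correspond to $|\zeta|=1$. For a nonnegative harmonic function $w$ in the annulus, let $\hat w_k(\varrho)$ be its Fourier coefficients on $|\zeta|=\varrho$. They satisfy
\[
 \hat w_k(\varrho)+\hat w_k(1/\varrho)=(\varrho^k+\varrho^{-k})\,\hat w_k(1),\qquad
 |\hat w_k(\varrho)|\le\hat w_0(\varrho).
\]
Letting $\varrho\to9$ gives $|\hat w_k(1)|\le2\cdot9^{-|k|}\hat w_0(1)$. Summing over $k\ne0$, we find that $w$ differs from its mean on $|\zeta|=1$ by at most half the mean. So we can take $H=3$ and $\vartheta=\frac14$. Now apply Corollary~\ref{cor:real} with $h=0$, $\eps=9^{-m}$ and a point $z_0\in\C^+$ with $|z_0^2+1|=\frac1{81}$.

For comparison, take \eqref{eq:ladder} with $k=2m$, $\lambda=1$, $P_j=1$, $Q_j=9(z+(-1)^ji)$, $\omega_k=1$ and all other $\omega_j=0$. This complex CF-matrix of order $4m$ represents $r$. Since $|p_jp_{j+1}|\le1$ on $E$, Lemma~\ref{lem:ladder} shows that the entries of its inverse are bounded independently of $m$. Hence $\cond_E(T_k)=O(m)$.
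\end{example}

\begin{example}[The unit disc]
On a set without holes, real coefficients can still force a longer fraction. Let $E$ be the closed unit disc, $0<\delta<\frac13$, and
\[
 r(z)=\Big(\frac{\delta}{z^2+1+\delta}\Big)^m,\qquad \|r\|_E=r(i)=1 .
\]
For fixed $\delta$, the construction of Example~\ref{ex:holes} with $Q_j=(z+(-1)^ji\sqrt{1+\delta})/\sqrt\delta$ gives a complex CF-matrix of order $4m$ with $\cond_E=O(m)$. We show that every real linear CF-matrix for $r$ of order $n+1$ that is nonsingular on $E$ satisfies
\begin{equation}\label{eq:disc}
 \cond_E(T)\ge\frac{5^{-n}}{216}\,(3\delta)^{-\vartheta m},
\end{equation}
with an absolute constant $\vartheta>0$.

Put $\zeta=1/(z-i/2)$ and $\widetilde T(\zeta)=\zeta\,T(z)$. This is a linear CF-matrix in $\zeta$ that represents $r/\zeta$. Let $\widetilde E$ be the image of $\{z\in E:|z-i/2|\ge\frac18\}$. On it, $\frac23\le|\zeta|\le8$, so $\cond_{\widetilde E}(\widetilde T)\le18\cond_E(T)$. We apply Theorem~\ref{thm:max} with
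\[
 U=\{2<|\zeta|<8\},\qquad \Gamma=\{|\zeta|=4\},\qquad h=0,
\]
at the point $\zeta_0=-2i$, which corresponds to $z=i$.

The $2n$ zeros $\zeta_j$ of the off-diagonal entries of $\widetilde T$ lie on the circle $|\zeta-i|=1$, the image of $\R\cup\{\infty\}$. So $b=\prod_j(\zeta-\zeta_j)/10$ satisfies $|b|\le1$ in $D$ and $|b(\zeta_0)|^{1/2}\ge5^{-n}$. On $\Gamma$ we have $|z|\le\frac34$ and hence $|r/\zeta|\le(3\delta)^m$, whereas $|r/\zeta|=\frac12$ at $\zeta_0$. This gives \eqref{eq:disc}.

Thus a real fraction needs a length of at least a constant multiple of $m\log(1/(3\delta))$ to avoid exponential growth in $m$, although $r$ has degree $2m$.
\end{example}

\section{Conclusion and Outlook}
We showed that the function represented by a well-conditioned CF-matrix obeys a maximum principle on regions where the partial numerators do not vanish, even if it has poles there. For real linear CF-matrices this covers every region that avoids the real axis. Together with a construction based on lemniscates, it determines when the conditioning can stay bounded on admissible sets, both for the class of all real holomorphic functions on a connected set and for each piecewise entire function. When it cannot, complex coefficients achieve what no choice of approximation, length or scaling achieves with real ones.

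Two questions remain open. We have not determined the best exponent in Theorem~\ref{thm:proj}(ii). We also do not know whether every real holomorphic function can be approximated with bounded conditioning when $E$ has a component that misses the real axis, for instance when $E$ is a pair of conjugate discs. Our construction then needs the function to extend along a strip to the real axis, while the maximum principle gives no obstruction.

\end{document}
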